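# Moment convergence of regularized least-squares estimators with many covariates: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when the polynomial type large deviation inequality, and with it the convergence of all moments, holds for the least-squares, SCAD and Seamless-$L_0$ estimators if the parameter space is unbounded and its dimension is proportional to the sample size. Let the errors be Gaussian and the covariates i.i.d., with all moments finite and at most finitely many atoms. Then the inequality holds if and only if either the distribution function of the covariates is Hölder continuous, or their law is finitely supported on an affine image of the algebraic numbers. In particular, the classical formula for the mean squared prediction error is valid for binary designs, whereas for some three-level designs this error is at least $\exp(cn^2)$. The main tool is a tail estimate for the smallest nonzero singular value of a discrete random matrix, free of the usual additive exponential term. It also covers dependent, integer-valued and mixed covariates.

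**Keywords** Moment convergence · Regularized least-squares estimation · Large deviation inequality · Discrete design · Smallest singular value

## 1 Introduction

We consider observations $(\xi_i,Y_i)\in\mathbb R^p\times\mathbb R$ from the model

$$Y_i=\mu_0+\theta_0^\top\xi_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $p=p_n$ may grow with $n$. The errors are i.i.d. and independent of the random matrix $\Xi=(\xi_{ij})$. Their law is fixed, with mean zero, variance $\sigma^2>0$ and all moments finite. We write $\theta_0=(z_0,\rho_0)$, where $z_0=0\in\mathbb R^{p-p_1}$ and $\rho_0\in\mathbb R^{p_1}$ is a fixed vector without zero components.

The intercept is removed by centering. With $H=I-n^{-1}\mathbf 1\mathbf 1^\top$ and $X=H\Xi$, the contrast function is

$$Z_n(\theta)=|HY-X\theta|^2+\sum_{j=1}^p\mathfrak p_n(\theta_j),\qquad\theta\in\mathbb R^p.\tag{2}$$

The penalty $\mathfrak p_n$ is always even, lower semicontinuous and nondecreasing on $[0,\infty)$, with $\mathfrak p_n(0)=0$. The estimator $\hat\theta_n=(\hat z_n,\hat\rho_n)$ is any measurable choice among the global minimizers of smallest Euclidean norm; these exist by Lemma 1 below. For $\mathfrak p_n=0$ it is the least-squares estimator (LSE) $X^+Y$, where $X^+$ is the Moore–Penrose inverse.

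We say that a normalized estimation error $\hat w_n$ satisfies the *polynomial type large deviation inequality* (PLDI; Yoshida 2011) if

$$\limsup_{n\to\infty}\ \sup_{r>0}\ r^LP(|\hat w_n|\ge r)<\infty\qquad\text{for every }L>0.\tag{3}$$

Equivalently, $\limsup_nE|\hat w_n|^q<\infty$ for every $q>0$. This property turns weak convergence into convergence of all moments, which underlies expansions of the mean squared prediction error and of the bias of AIC-type criteria. Shimizu (2017) proved (3) for a class of penalties containing the sparse-bridge, SCAD and Seamless-$L_0$; see also Masuda and Shimizu (2017). There $p$ is fixed and the minimization is restricted to a compact set.

Without compactness, rare and nearly singular designs can dominate an expectation. The usual remedy is a smoothness or small-ball assumption, as in Findley and Wei (2002) and Chan and Ing (2011) for time series. Mourtada (2022) obtained sharp negative moment bounds for sample covariance matrices under a small-ball condition, and showed that such a condition is necessary for them. The non-atomic part of our theorem is close to his results. Sarkar et al. (2026) treat Gaussian matrices and point out that sub-Gaussianity alone is not enough.

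These assumptions exclude discrete covariates, even a single dummy variable. For discrete designs, the known bounds on the smallest singular value (Theorem 1 below) contain an additive term $e^{-cn}$. This term cannot be offset by a worst-case bound, because the inverse of a $p\times p$ matrix of zeros and ones can have norm $p^{(1/2+o(1))p}$ (Alon and Vũ 1997). When $p/n$ has a positive limit, the prediction risk of the LSE is well understood conditionally on the design (Hastie et al. 2022). The unconditional formula appears in Rosset and Tibshirani (2020) on the basis of the Marchenko–Pastur law, but that passage requires uniform integrability.

The purpose of this paper is to find exactly which designs give (3) when $p/n\to\kappa\in(0,1)$. For discrete designs the answer is arithmetic: the PLDI holds for the levels $\{0,1,2\}$ or $\{0,1,\sqrt2\}$, and fails for $\{0,1,\pi\}$. The failure comes from events of probability $\exp(-\Theta(n^2))$, which limit theorems in probability cannot detect.

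Several ingredients have earlier origins. Conditioning on rows that span a hyperplane is standard in the singularity problem (Kahn et al. 1995). Maximal dissociated sets are used in inverse Littlewood–Offord theory (Tao and Vu 2009). Separation bounds for algebraic numbers play a similar role for Bernoulli convolutions (Garsia 1962). Encoding a computation in a determinant goes back to Valiant (1979).

Section 2 states and proves the characterization, together with a sufficient condition for dependent covariates. Section 3 treats particular estimators. We close this section with two results that will be used. Throughout, $s(A)=\min_{|v|=1}|Av|$, $\|A\|$ is the operator norm, and $c,C$ are positive constants that may change from line to line.

**Theorem 1** *Let $A$ be an $N\times k$ matrix with i.i.d. entries from a fixed nondegenerate law.*

(a) [Tikhomirov (2016), Theorem 1] *For each $\delta>1$ there is $c>0$ such that $P\{s(A+B)\le c\sqrt N\}\le e^{-cN}$ for all large $N\ge\delta k$ and all non-random $B$.*

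(b) [Rudelson and Vershynin (2009), Theorem 1.1] *If the law is sub-Gaussian with mean zero and variance one, there are $C,c_1>0$ such that, for all $N\ge k$ and $x>0$,*
$$P\{s(A)\le x(\sqrt N-\sqrt{k-1})\}\le(Cx)^{N-k+1}+e^{-c_1N}.$$

## 2 Moment convergence

For sparse estimation we use the following conditions. They are checked for the standard penalties in Sect. 3.

**[P1]** $\mathfrak p_n(a)=o(n)$ for each $a$.

**[P2]** Each $a\ne0$ has a neighborhood on which $\mathfrak p_n$ is differentiable for large $n$ and $n^{-1/2}\mathfrak p_n'$ converges uniformly to a continuous function $g$.

**[P3]** For some $\delta>0$, we have $\mathfrak p_n(t)+nt^2\ge n^{1/2+\delta}|t|$ for all large $n$ and all $t$.

**Theorem 2** *Let the $\xi_{ij}$ be i.i.d. with a nondegenerate law $\nu$ that has all moments finite and at most finitely many atoms. Let $p/n\to\kappa\in(0,1)$, and let the errors be Gaussian. Consider either*

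- *$\mathfrak p_n=0$ and $\hat w_n=\sqrt{n/p}\,(\hat\theta_n-\theta_0)$, or*
- *a penalty with* [P1]–[P3] *and $\sup_t\mathfrak p_n(t)=o(n)$, and $\hat w_n=\sqrt n(\hat\theta_n-\theta_0)$.*

*Then the PLDI* (3) *holds if and only if one of the following is true:*

(I) *the distribution function of $\nu$ is Hölder continuous, of some positive order;*

(II) *$\nu$ is finitely supported, and $(a''-a)/(a'-a)$ is algebraic for all atoms $a,a',a''$ with $a'\ne a$.*

*Sufficiency does not require Gaussian errors.*

The limits of the moments are given in Theorem 4 and Corollary 1. The proof occupies the rest of this section.

### 2.1 A tail estimate for the design

For a matrix $A$, let $A_S$ consist of the columns indexed by $S$, and put

$$\chi(A)=\max\{1/s(A_S):\ S\ne\emptyset,\ s(A_S)>0\},\qquad\chi(0)=0.$$

Such condition numbers are familiar in linear programming (Vavasis and Ye 1996).

**Lemma 1** *For every $\theta$ there is $\theta'$ with $A\theta'=A\theta$, $|\theta'_j|\le|\theta_j|$ for all $j$, and $|\theta'|\le\chi(A)|A\theta|$.*

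*Proof* After changing signs of columns, we may assume $\theta\ge0$. The polyhedron $\{x\ge0:Ax=A\theta\}$ contains no line. Hence $\theta=\theta'+r$, where $\theta'$ is a convex combination of its vertices, $r\ge0$ and $Ar=0$. The columns in the support of a vertex are linearly independent, so every vertex has norm at most $\chi(A)|A\theta|$. □

In particular, $\|A^+\|\le\chi(A)$. If $Z_n(\theta)\le Z_n(0)$, then $|X\theta|\le2|HY|$, and replacing $\theta$ by $\theta'$ does not increase $Z_n$. So $Z_n$ attains its infimum, and

$$|\hat\theta_n|\le2\chi(X)|HY|.\tag{4}$$

Let $W=(\mathbf 1,\Xi)$, with rows $W_i$ and with the constant column indexed by $0$. If $X_S$ has independent columns, so does $(\mathbf 1,\Xi_S)$. Moreover, $X_Sv=b\mathbf 1+\Xi_Sv$ for a scalar $b$. Thus $\chi(X)\le\chi(W)$, and clearly $\chi(\Xi)\le\chi(W)$.

We estimate $\chi(W)$ under a condition that allows dependence within rows.

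**[B1]** The rows $\xi_i$ are independent, and $\sup_{n,i,j}E|\xi_{ij}|^k<\infty$ for every $k$. The columns split into sets $\mathcal D$ and $\mathcal C$. There are constants $K,\eta>0$, $\omega\in(0,1)$ and a finite set $\mathcal A$ of at least two real algebraic numbers, none depending on $n$, such that the following hold for each $i$.

(a) For $j\in\mathcal D$, we have $\xi_{ij}\in\mathcal A\cup\mathbb Z$ and $E\exp(|\xi_{ij}|/K)\le K$. For $J\subset\mathcal D$, obtain $\xi_i^J$ from $\xi_{i,\mathcal D}=(\xi_{ij})_{j\in\mathcal D}$ by blanking the entries that have index in $J$ and value in $\mathcal A$. Then $P\{f(\xi_i^J)=\xi_{i,\mathcal D}\}\le\omega^{|J|}$ for every function $f$.

(b) For $j\in\mathcal C$, we have $P(|\xi_{ij}-a|\le h\mid\xi_{il},\,l\ne j)\le Kh^\eta$ for all $a$ and all $h>0$.

The last requirement in (a) says that blanked covariates are hard to guess. It holds if the discrete coordinates are independent and each gives mass at least $1-\omega$ to each of two points of $\mathcal A$. By the chain rule, it also holds for $\mathcal A$-valued coordinates whose conditional point masses, given the other discrete coordinates, are at most $\omega$.

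**Theorem 3** *Under* [B1] *there are $c,C,C_0>0$ such that, for all $n>p\ge1$ and $t\ge n^{C_0}$,*

$$P\{\chi(W)>t\}\le C4^n\,t^{-c(n-p)/\log n}+P\Big(\max_{i\le n,\,j\in\mathcal C}|\xi_{ij}|>t^{1/4}\Big).\tag{5}$$

For purely discrete designs the last term is absent. We need two deterministic lemmas.

**Lemma 2** *Let $A$ have $k$ independent columns and rows $a_i$. There is a set $I$ of $k-1$ independent rows whose unit normal $v\in\mathbb R^k$ satisfies $|a_i^\top v|\le\sqrt k\,s(A)$ for every $i$.*

*Proof* The case $k=1$ is immediate. Otherwise choose $I$ to maximize the $(k-1)$-dimensional volume spanned by its rows. Suppose $a_i^\top v\ne0$, and let $T$ be the square matrix with rows $I\cup\{i\}$. Then $|\det T|=\operatorname{vol}(I)|a_i^\top v|$.

The norm of each column of $T^{-1}$ is the volume of some $k-1$ rows divided by $|\det T|$, so it is at most $1/|a_i^\top v|$. Hence $1/s(A)\le\|T^{-1}\|\le\sqrt k/|a_i^\top v|$. □

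**Lemma 3** *Let $\mathcal B$ be a finite set of real algebraic numbers, and let $N\ge2$. Suppose that $M$ has $m\le N$ independent columns, and that each entry is a sum of at most $N$ elements of $\mathcal B$, with repetitions allowed. Then $s(M)\ge N^{-Cm}$, where $C$ depends only on $\mathcal B$.*

*Proof* Choose a positive integer $b$ such that $b\mathcal B$ consists of algebraic integers. Let $\Lambda\ge1$ bound the moduli of all their conjugates, and let $D=[\mathbb Q(\mathcal B):\mathbb Q]$. Take an invertible $m\times m$ submatrix $T$ of $M$. Each of the $D$ conjugates of $bT$ has operator norm at most $\Lambda N^2$. The field norm of $\det(bT)$ is a nonzero integer, so

$$1\le|\det(bT)|\,(\Lambda N^2)^{m(D-1)}\le b\,s(T)\,(\Lambda N^2)^{mD}.$$

Since $s(M)\ge s(T)$, the claim follows. □

*Proof of Theorem 3* We take $C_0$ large; the other constants below do not depend on it. Let $E_t$ be the event that, for all $i$,

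$$|\xi_{ij}|\le n\log t\quad(j\in\mathcal D),\qquad|\xi_{ij}|\le t^{1/4}\quad(j\in\mathcal C).$$

The first family of inequalities fails with probability at most $Kn^2t^{-n/K}$, which is absorbed in the first term of (5). So it suffices to work on $E_t$.

Suppose $\chi(W)>t$. By Lemma 2, there are a set $S$ of independent columns and a set $I$ of $|S|-1$ independent rows of $W_S$ whose unit normal $v$, extended by zero outside $S$, satisfies

$$|W_i^\top v|\le\sqrt n/t,\qquad i=1,\dots,n.\tag{6}$$

There are at most $4^n$ pairs $(S,I)$. Fix one and condition on the rows in $I$. This determines $v$ up to sign, and at least $n-p$ independent rows remain. Let $F$ be the event that $E_t$ and (6) hold and that $W_S$ has independent columns. We show that its conditional probability is at most $t^{-c(n-p)/\log n}$.

First, suppose that $|v_j|\ge t^{-1/2}$ for some $j\in\mathcal C$. By [B1](b), each remaining row satisfies (6) with probability at most $K(\sqrt n\,t^{-1/2})^\eta\le t^{-\eta/4}$. This gives the required bound.

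Second, suppose that there is no such $j$. Let $u$ be $v$ with its coordinates in $\mathcal C$ set to zero. Then $|u|\ge1/2$, and on $F$

$$|W_i^\top u|\le h:=2nt^{-1/4},\qquad i=1,\dots,n.\tag{7}$$

Call a set $J\subset S\cap\mathcal D$ *separated* if

$$\Big|\sum_{j\in J}b_ju_j\Big|>2h\quad\text{for every nonzero }b\in(\mathcal A-\mathcal A)^J.$$

The empty set is separated. Fix a separated set $J$ that is maximal under inclusion, and put $m=|J|$. This choice depends only on the rows in $I$.

Two values of $\xi_{i,\mathcal D}$ with the same blanked version $\xi_i^J$ differ by an element of $(\mathcal A-\mathcal A)^J$. Hence at most one of them satisfies (7), and guessing that value is correct whenever (7) holds. By [B1](a), each remaining row satisfies (7) with probability at most $\omega^m$. The conditional probability of $F$ is therefore at most $\omega^{m(n-p)}$. It remains to prove that $F$ is empty unless $m\ge c\log t/\log n$.

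Let $j\in(S\cap\mathcal D)\setminus J$. By maximality there is a relation $|b_ju_j+\sum_{l\in J}b_lu_l|\le2h$ with coefficients in $\mathcal A-\mathcal A$, not all zero. Here $b_j\ne0$, because $J$ is separated. Put $S'=S\setminus\mathcal C$ and $G=J\cup(S\cap\{0\})$. Solving these relations gives

$$u_{S'}=Bu_G+r,\qquad\max_j|r_j|\le Ch.$$

The rows of $B$ indexed by $G$ form the identity matrix. All entries of $B$ belong to the finite set

$$\mathcal R=\{b/b':b,b'\in\mathcal A-\mathcal A,\ b'\ne0\}.$$

For large $C_0$ we have $|r|\le1/4$. Thus $G\ne\emptyset$ and $|u_G|\ge1/(Cn)$.

On $F$, the matrix $M=W_{S'}B$ has $|G|\le m+1$ independent columns. Each entry is a sum of at most $N=n^2\log t$ elements of the finite set $(\mathcal A\cup\{\pm1\})\mathcal R$. By (7),

$$|Mu_G|\le|Wu|+|W_{S'}r|\le CN^2h,$$

so $s(M)\le CN^3t^{-1/4}$. Comparison with Lemma 3 yields

$$\log t\le C(m+1)\log(n^2\log t).$$

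Since $m+1\le n$ and $\log\log t\le\sqrt{\log t}$, this first gives $\log t\le Cn^2$. Substituting back gives $\log t\le C(m+1)\log n$. As $t\ge n^{C_0}$ with $C_0$ large, we conclude that $m\ge c\log t/\log n$. □

**Remark 1** The order $n/\log n$ of the exponent in (5) is optimal when $p/n\to\kappa\in(0,1)$. For fair $0/1$ entries, a matrix of Alon and Vũ (1997) padded with zero rows has probability $2^{-np}$. Hence $P\{\chi(W)>t\}\ge t^{-Cn/\log n}$ at $t=p^{p/3}$, for large $n$. □

### 2.2 Sufficiency

Call a sequence of events *negligible* if its probabilities are $O(n^{-L})$ for every $L$. We add the usual eigenvalue condition.

**[B2]** For some $c_0\in(0,1]$, the events $\{s(X)<c_0\sqrt n\}$ are negligible.

**Theorem 4** *Assume $\limsup p/n<1$ and* [B2]. *Assume also that* [B1] *holds for the variables $a\xi_{ij}+b$, for some constants $a\ne0$ and $b$.*

(a) *We have $\limsup_nE[(\sqrt n\,\chi(X))^q]<\infty$ for every $q>0$. If $\mathfrak p_n=0$, the PLDI holds for $\sqrt{n/p}\,(\hat\theta_n-\theta_0)$.*

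(b) *Under* [P1]–[P3], *the PLDI holds for $\sqrt n(\hat\theta_n-\theta_0)$, and $E|n^L\hat z_n|^q\to0$ for all $L,q>0$.*

(c) *In* (b), *suppose further that the vectors of relevant covariates are i.i.d. from a fixed law with covariance $B_0>0$. Then, for every continuous $f$ of at most polynomial growth,*

$$E\big[f\big(\sqrt n(\hat\rho_n-\rho_0)\big)\big]\to E[f(\hat v_0)],\qquad\hat v_0\sim N_{p_1}\big(-\tfrac12B_0^{-1}g(\rho_0),\ \sigma^2B_0^{-1}\big),$$

*where $g$ acts componentwise.*

*Proof* The affine change multiplies $X$ by a constant, so Theorem 3 bounds the tail of $\chi(X)$. Take a large constant $A$, and let $t\ge n^A$. The first term of (5) is then at most $Ct^{-cn/\log n}$. The second is at most $C_Ln^2t^{-L}$ for every $L$. Integration gives $E[\chi(X)^q]=O(n^{Aq})$ for every $q$. By (4),

$$\text{for every }q>0\text{ there is }A_q\text{ with }E|\hat\theta_n-\theta_0|^q=O(n^{A_q}).\tag{8}$$

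By the Cauchy–Schwarz inequality, negligible events contribute $O(n^{-L})$, for every $L$, to each moment of $\chi(X)$ and of $|\hat\theta_n-\theta_0|$. We may therefore discard them.

(a) On $\{s(X)\ge c_0\sqrt n\}$ we have $\chi(X)=1/s(X)$, which proves the first claim. On the same event, the error of the LSE is $X^+\epsilon$. For $q\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$E[|X^+\epsilon|^q\mid\Xi]\le C\|X^+\|_F^q\le C(p/n)^{q/2},$$

where $\|\cdot\|_F$ is the Frobenius norm.

(b) We may assume $\delta<1/2$ in [P3]. Write $X=(X^{(z)},X^{(\rho)})$, with columns $X_j$. Let $G_n$ be the event that

$$s(X)\ge c_0\sqrt n,\qquad\max_j|X_j^\top\epsilon|\le n^{(1+\delta)/2},\qquad\max_j|X_j|^2\le Cn.$$

For large $C$, its complement is negligible by [B2], the Marcinkiewicz–Zygmund inequality and a union bound. Put $d=\hat\rho_n-\rho_0$ and $\Delta_n=n^{-1/2}X^{(\rho)\top}\epsilon$. All moments of $\Delta_n$ are bounded in $n$.

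We work on $G_n$, with $n$ large. Condition [P3] implies

$$c_0^2n|\hat z_n|^2+\sum_k\mathfrak p_n(\hat z_{n,k})\ge c_0^2n^{1/2+\delta}|\hat z_n|_1.\tag{9}$$

The right-hand side dominates $2|\epsilon^\top X^{(z)}\hat z_n|$. Hence $Z_n(\hat\theta_n)\le Z_n(\theta_0)$ gives

$$c_0^2n|d|^2\le2\sqrt n|\Delta_n||d|+\sum_{l=1}^{p_1}\{\mathfrak p_n(\rho_{0,l})-\mathfrak p_n(\hat\rho_{n,l})\}.$$

By [P1] and $|\Delta_n|\le Cn^{\delta/2}$, we get $|d|=o(1)$ uniformly on $G_n$. Then [P2] bounds the last sum by $C\sqrt n|d|$, so that

$$\sqrt n|d|\le C(1+|\Delta_n|).\tag{10}$$

Using (9) and (10), we obtain

$$\begin{aligned}0\ge Z_n(\hat z_n,\hat\rho_n)-Z_n(0,\hat\rho_n)&=|X^{(z)}\hat z_n|^2+\sum_k\mathfrak p_n(\hat z_{n,k})-2\hat z_n^\top X^{(z)\top}(\epsilon-X^{(\rho)}d)\\&\ge\big(c_0^2n^{1/2+\delta}-Cn^{(1+\delta)/2}\big)|\hat z_n|_1.\end{aligned}$$

Thus $\hat z_n=0$ on $G_n$. Together with (10), this proves (b).

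(c) On $G_n$, the first-order condition for $\hat\rho_n$ reads

$$\big(n^{-1}X^{(\rho)\top}X^{(\rho)}\big)\sqrt n\,d=\Delta_n-\tfrac12n^{-1/2}\mathfrak p_n'(\hat\rho_n).$$

The law of large numbers, the central limit theorem and [P2] give $\sqrt n\,d\to\hat v_0$ in law. Part (b) supplies the uniform integrability. □

*Proof of sufficiency in Theorem 2* Under (I), [B1] holds with $\mathcal D=\emptyset$. Under (II), it holds with $\mathcal C=\emptyset$ after the affine map that sends two atoms to $0$ and $1$. It remains to check [B2].

Let $k=\lfloor(1-\kappa)n/2\rfloor$, and let $\tilde\xi$ be the average of the first $k$ rows. Let $A$ have rows $\xi_i-\tilde\xi$, $i>k$. Conditionally on the first $k$ rows, Theorem 1(a) gives $s(A)\ge c\sqrt n$ with probability at least $1-e^{-cn}$. With $\bar\xi$ the average of all rows,

$$|Av|\le|Xv|+\sqrt n\,|(\tilde\xi-\bar\xi)^\top v|\le(1+\sqrt{n/k})\,|Xv|.$$

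Hence [B2] holds, in fact for every nondegenerate $\nu$. □

### 2.3 Necessity

We first show that a bounded penalty gives no protection against a nearly singular design.

**Lemma 4** *Let the errors be Gaussian and $b_n=\sup_t\mathfrak p_n(t)<\infty$. Then, for every $q>0$,*

$$E|\hat\theta_n-\theta_0|^q\ge c\,e^{-Cpb_n}\,E\big[s(X)^{-q};\ s(X)>0\big].$$

*Proof* Suppose $s(X)>0$, and let $\tilde\theta$ be the LSE. From $Z_n(\hat\theta_n)\le Z_n(\tilde\theta)$ we get $|X(\hat\theta_n-\tilde\theta)|^2\le pb_n$. Let $u$ be a unit left singular vector for $s(X)$. Then

$$s(X)|\hat\theta_n-\theta_0|\ge|u^\top X(\hat\theta_n-\theta_0)|\ge|u^\top\epsilon|-\sqrt{pb_n}.$$

Given $\Xi$, the right-hand side exceeds one with probability at least $ce^{-Cpb_n}$. □

We shall use the following observation twice. If $\Xi$ consists of an invertible $p\times p$ block above $n-p\ge1$ zero rows, then

$$0<s(X)\le s(\Xi).\tag{11}$$

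Indeed, $Xv=0$ makes $\Xi v$ a constant vector, and the zero rows force this constant to vanish.

**Lemma 5** *Suppose that $\nu$ has atoms at $0$, $1$ and a transcendental number $\alpha\in(-1,1)$. Put $\pi_0=\nu(\{0\})$ and $\pi_1=\min\{\nu(\{1\}),\nu(\{\alpha\})\}$. If $p/n\to\kappa\in(0,1)$, then for every $q>0$ and every integer $R\ge2$,*

$$\liminf_{n\to\infty}\frac1{n^2}\log E\big[s(X)^{-q};\ s(X)>0\big]\ge\frac{\kappa^2}{16R}\Big(q\log R-\log\frac1{\pi_1}\Big)-\kappa\log\frac1{\pi_0}.\tag{12}$$

*Proof* Put $w=\lfloor p/(4R)\rfloor$ and $d=\lfloor p/4\rfloor$, with $n$ large. There are $R^{wd}$ polynomials of degree less than $d$ with coefficients in $\{0,\dots,R^w-1\}$. Their values at $-\alpha$ are distinct and lie in $[-dR^w,dR^w]$. Subtracting two with closest values gives an integer polynomial $Q(x)=\sum_{i<d}c_ix^i$ such that

$$|c_i|<R^w,\qquad0<|Q(-\alpha)|\le4d\,R^{-w(d-1)}.\tag{13}$$

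We compute $Q(-\alpha)$ by a list $v_1=1,v_2,\dots,v_k$ in which every step has the form

$$v_{i+1}=-\sum_{j\le i}t_{ij}v_j,\qquad t_{ij}\in\{0,1,\alpha\}.\tag{14}$$

First, suppose that $x=R^l$ is in the list. Append $-x$, and then a second copy of $x$. For $m=2,\dots,R$, append $-mx=-\{(m-1)x+x\}$, and then $mx$. This takes $2R$ steps, each with at most two nonzero coefficients, and ends with $R^{l+1}$. Do this for $l=0,\dots,w-1$. By expansion in base $R$, each $-c_i$ is now a sum of at most $w$ distinct members of the list.

Second, append $y_{d-1}=c_{d-1}$, and then $y_i=c_i-\alpha y_{i+1}$ for $i=d-2,\dots,0$. Each of these is one step (14), with at most $w+1$ nonzero coefficients. The list ends with $v_k=y_0=Q(-\alpha)$, where $k=1+2Rw+d\le p$.

Define a $k\times k$ matrix $T$ as follows. For $i<k$, its $i$th row is $(t_{i1},\dots,t_{ii},1,0,\dots,0)$. Its last row is $(0,\dots,0,1)$. The first $k-1$ rows force any null vector to be a multiple of $v=(v_1,\dots,v_k)^\top$, while $Tv=(0,\dots,0,v_k)^\top\ne0$. So $T$ is invertible. Since $|v|\ge1$, we also have $s(T)\le|Q(-\alpha)|$.

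Consider the event that $\Xi$ equals $\operatorname{diag}(T,I_{p-k})$ above $n-p$ zero rows. This matrix has at most $wd+Cp$ nonzero entries, so the event has probability at least $\pi_0^{np}\pi_1^{wd+Cp}$. Now (12) follows from (11), (13) and $wd/n^2\to\kappa^2/(16R)$. □

*Proof of necessity in Theorem 2* Assume the PLDI. By Lemma 4, $E[s(X)^{-1};s(X)>0]<\infty$ for all large $n$. An affine change of $\nu$ only multiplies $s(X)$ by a constant. We distinguish three cases.

First, let $\nu$ have no atoms, so that $s(X)>0$ almost surely. If all entries of the first column of $\Xi$ lie in an interval $U$ of length $h$, then $s(X)\le\sqrt n\,h$. Hence $\nu(U)^n\le\sqrt n\,h\,E[s(X)^{-1}]$. Fixing one large $n$ gives (I).

Second, suppose that $\nu$ has both an atom, which we move to $0$, and a nonzero non-atomic part. Choose a bounded Borel set $U$ that contains no atom and has $\nu(U)>0$. With positive probability, $\Xi$ equals $\operatorname{diag}(T,a_3,\dots,a_p)$ above zero rows, where $T$ is $2\times2$ and the entries of $T$ and all $a_j$ lie in $U$.

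Conditionally on this event, the two rows of $T$ are i.i.d. and almost surely linearly independent. Divide the unit circle into $k$ equal arcs. With probability at least $1/k$ both rows point into the same arc, and then $s(T)\le C/k$. As this holds for every $k$, (11) gives $E[s(X)^{-1};s(X)>0]=\infty$. So this case cannot occur.

Third, let $\nu$ be purely atomic, and suppose that some ratio in (II) is transcendental. After exchanging $a'$ and $a''$ if necessary, Lemma 5 applies. The right-hand side of (12) is positive for $R=2$ and large $q$. Since $pb_n=o(n^2)$, Lemma 4 gives $E|\hat\theta_n-\theta_0|^q\ge e^{cn^2}$ for large $n$. This contradicts the PLDI, so (II) holds. □

**Remark 2** The arithmetic obstruction requires a growing dimension. If $p$ is fixed and $\nu$ is finitely supported, then $W$ has only finitely many possible square submatrices. So $\chi(W)$ is bounded, and the proof of Theorem 4 applies whatever the atoms are. □

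**Remark 3** For laws with infinitely many atoms we do not obtain a complete characterization. The necessity proof still shows that such a law must be purely atomic with algebraic ratios. Conversely, Theorem 4 covers every nondegenerate integer-valued law with an exponential moment, such as the Poisson law. □

## 3 Examples

Unless stated otherwise, the $\xi_{ij}$ are i.i.d. from a law $\nu$ with variance $\sigma_\nu^2>0$ and all moments finite, and $p/n\to\kappa\in(0,1)$.

### 3.1 Least squares

Let $\mathfrak p_n=0$. For an independent new observation $(\xi_*,Y_*)$, the mean squared prediction error is

$$\mathrm{MSPE}_n=E\big[\{Y_*-\bar Y-\hat\theta_n^\top(\xi_*-\bar\xi)\}^2\big].$$

**Corollary 1** *Let $\nu$ satisfy* (I) *or* (II), *or be integer-valued with an exponential moment. Then, for every $q>0$,*

$$E|\hat\theta_n-\theta_0|^q\to\Big\{\frac{\sigma^2\kappa}{\sigma_\nu^2(1-\kappa)}\Big\}^{q/2},\qquad\mathrm{MSPE}_n\to\frac{\sigma^2}{1-\kappa}.$$

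*Proof* As in Theorem 4, we may restrict expectations to $\{s(X)\ge c_0\sqrt n\}$. There $\|X^+\|_F^2=\sum_jD_j^{-2}$, where $D_j$ is the distance from column $j$ of $\Xi$ to the span of $\mathbf 1$ and the other columns.

Condition on the other columns, and suppose that they and $\mathbf 1$ are linearly independent. Then $D_j^2$ is a quadratic form with mean $\sigma_\nu^2(n-p)$ and variance $O(n)$. Since $nD_j^{-2}\le c_0^{-2}$ on our event, bounded convergence and exchangeability give $\|X^+\|_F^2\to\kappa/\{\sigma_\nu^2(1-\kappa)\}$ in probability.

Given $\Xi$, the variable $|X^+\epsilon|^2$ has mean $\sigma^2\|X^+\|_F^2$ and variance $O(1/n)$. The PLDI now yields the first limit. For the second, write

$$\mathrm{MSPE}_n=\sigma^2+\sigma_\nu^2E|\hat\theta_n-\theta_0|^2+E\big[\{\bar\epsilon-(\hat\theta_n-\theta_0)^\top(\bar\xi-E\xi_1)\}^2\big].$$

Conditioning on $\Xi$ shows that the last term is $O(1/n)$. □

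For comparison, take Gaussian errors, an integer $R>e^{64/\kappa}$, and the law $\nu$ with masses $1-2/R$, $1/R$, $1/R$ at $0$, $1$, $\alpha$, where $0<\alpha<1$. For $q=2$, the right-hand side of (12) is at least $(\kappa/R)\{(\kappa\log R)/16-4\}>0$. Therefore

$$\mathrm{MSPE}_n\to\frac{\sigma^2}{1-\kappa}\quad\text{if }\alpha\text{ is algebraic},\qquad\mathrm{MSPE}_n\ge e^{cn^2}\text{ for large }n\quad\text{if }\alpha\text{ is transcendental}.$$

For a general law with a transcendental ratio, we have not determined the exact order at which the moments begin to diverge.

Theorem 3 also applies close to the interpolation threshold $p=n$. We state this for the uncentered matrix, for which $\sigma^2E\|\Xi^+\|_F^2$ is the variance term in the risk of the minimum-norm LSE.

**Corollary 2** *Let $\nu$ be sub-Gaussian with mean zero and variance one. Suppose that some nonzero multiple of $\xi_{11}$ takes either integer values or finitely many algebraic values. Then, for all $n>p$ and $1\le q\le c(n-p)/\log n$,*

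$$\big(E\|\Xi^+\|^q\big)^{1/q}\le\frac C{\sqrt n-\sqrt{p-1}}.$$

*Moreover, along any sequence with $|n-p|/\log(n+p)\to\infty$,*

$$E\|\Xi^+\|_F^2\sim\frac{\min(n,p)}{|n-p|}.$$

*Proof* Put $t_0=(\sqrt n-\sqrt{p-1})^{-1}$ and $t_1=\exp\{c_1n/(2q)\}$. Write the first term of (5) as $C4^nt^{-a}$. If the constant $c$ in the statement is small, then $t_1$ exceeds the threshold in Theorem 3, the ratio $a/q$ is as large as we wish, and $2q\le n-p+1$.

Integrate the tail of $\|\Xi^+\|$, using Theorem 1(b) below $t_1$ and Theorem 3 above $t_1$. A constant rescaling of the entries only changes the constants in (5). We get

$$E\|\Xi^+\|^q\le2(Ct_0)^q+e^{-c_1n/2}+C4^nt_1^{-a/2}\le2(Ct_0)^q+Ce^{-c_1n/2}.$$

Since $e^{-c_1n/2}\le n^{-q/2}\le t_0^q$, the first claim follows.

For the second claim we may assume $n>p$, by transposition. Put $k=n-p+1$. On the event of full rank, $\|\Xi^+\|_F^2=\sum_jD_j^{-2}$, where $D_j$ is now the distance from column $j$ to the span of the others. On that event we also have $D_j^{-1}\le\|\Xi^+\|$.

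Loss of rank is negligible by Theorem 1(b). For fixed $x>0$, the Hanson–Wright inequality bounds the probability of full rank together with $|D_1^2/k-1|>x$ by $2e^{-c_xk}$, which is also negligible. The first claim with $q=4$ and the Cauchy–Schwarz inequality dispose of both events. Hence $(k/p)E\|\Xi^+\|_F^2\to1$. □

### 3.2 Sparse-bridge

Let $\mathfrak p_n(t)=\lambda_n|t|^\gamma$ with $0<\gamma<1$ (Radchenko 2005). Suppose that $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$, and that $\lambda_n\ge n^{\gamma/2+2\delta}$ for some $\delta>0$.

Conditions [P1] and [P2] hold with $g(t)=\lambda_0\gamma\operatorname{sgn}(t)|t|^{\gamma-1}$. For [P3], the term $nt^2$ suffices when $|t|\ge n^{\delta-1/2}$, and the penalty suffices for smaller $|t|$.

This penalty is unbounded, and $\lambda_n|\hat\theta_{n,j}|^\gamma\le|HY|^2$ gives (8) directly. Apart from (8), the proofs of Theorem 4(b) and (c) use from [B1] only the independence of the rows and the moment bounds. Their conclusions therefore hold for the sparse-bridge estimator under *every* such $\nu$, with no continuity or arithmetic condition.

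### 3.3 SCAD and Seamless-$L_0$

As in Shimizu (2017), take $\lambda_n\asymp n^{\beta-1/2}$ with $0<\beta<1/2$.

The SCAD penalty (Fan and Li 2001), with parameter $\tau>2$, is determined by

$$\mathfrak p_n'(t)=n\min\Big\{\lambda_n,\frac{(\tau\lambda_n-t)_+}{\tau-1}\Big\},\qquad t>0.$$

Its supremum is $O(n^{2\beta})=o(n)$. It equals $n\lambda_n|t|$ for $|t|\le\lambda_n$, so $\mathfrak p_n(t)+nt^2\ge n\lambda_n|t|$ for all $t$. Its derivative eventually vanishes near each $a\ne0$.

The Seamless-$L_0$ penalty (Dicker et al. 2013) is

$$\mathfrak p_n(t)=\frac{2n\lambda_n}{\log2}\log\Big(1+\frac{|t|}{|t|+\tau_n}\Big),\qquad\tau_n\asymp n^{-3/2}.$$

Its supremum is $2n\lambda_n=o(n)$. For large $n$ it is at least $n\lambda_n|t|$ on $|t|\le1$. Its derivative near each $a\ne0$ is $O(n\lambda_n\tau_n)$.

Both penalties thus satisfy [P1]–[P3], with $g=0$ and any $\delta\in(0,\beta)$, and Theorem 2 applies. Under (I) or (II), all moments of $\sqrt n(\hat\rho_n-\rho_0)$ converge to those of the oracle law $N_{p_1}(0,\sigma^2B_0^{-1})$. Under Gaussian errors and the transcendental design of Sect. 3.1, the mean squared error of either estimator is at least $e^{cn^2}$ for large $n$.

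Finally, the restriction $\kappa<1$ cannot be removed for these penalties, even for Gaussian covariates.

**Proposition 1** *Let the $\xi_{ij}$ be standard normal and the errors Gaussian. Suppose that $n\ge3$, $p\ge n-2$, $p>p_1$ and $0<b:=\sup_t\mathfrak p_n(t)<\infty$. Then $E|\hat\theta_n-\theta_0|^2=\infty$.*

*Proof* Identify $\mathbf 1^\perp$ with $\mathbb R^N$, where $N=n-1$. The columns $X_j$ are then independent standard normal vectors. The first covariate is irrelevant, so $y=HY$ does not involve $X_1$.

Let $V=\operatorname{span}(X_2,\dots,X_{N-1})$, and write $X_1=x+\zeta$ with $x\in V$ and $\zeta\in V^\perp$. Let $X^\circ$ be $X$ with its first column replaced by $x$. Given $(X^\circ,y)$, the vector $\zeta$ is standard normal in the plane $V^\perp$.

Choose $T$ with $N\mathfrak p_n(T)>(N-\frac12)b$. Let $U$ be the union of the spans of all sets of at most $N-1$ columns of $X^\circ$. This is a finite union of proper subspaces, so with positive probability

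$$\operatorname{dist}(y,U)>1+\sqrt{Nb}+T\sum_j|X_j^\circ|.\tag{15}$$

Condition on $(X^\circ,y)$ satisfying (15), and let $0<h\le1$. With probability at least $ch^2$, we have $|\zeta|\le h$ and $y$ lies within $\sqrt{b/2}$ of $V+\mathbb R\zeta$. Here $c>0$ depends on the conditioning but not on $h$.

On this event, a fit with the first $N-1$ columns shows that $\min Z_n\le(N-\frac12)b$. Hence $|y-X\hat\theta_n|\le\sqrt{Nb}$, and at most $N-1$ components of $\hat\theta_n$ exceed $T$ in modulus. Since $X\hat\theta_n=X^\circ\hat\theta_n+\hat\theta_{n,1}\zeta$, inequality (15) forces $|\hat\theta_{n,1}|\ge1/h$.

Thus the conditional probability that $|\hat\theta_{n,1}|\ge r$ is at least $cr^{-2}$ for all $r\ge1$, and the second moment is infinite. □

## References

Alon, N., Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, *79*, 133–160.

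Chan, N. H., Ing, C.-K. (2011). Uniform moment bounds of Fisher's information with applications to time series. *The Annals of Statistics*, *39*, 1526–1550.

Dicker, L., Huang, B., Lin, X. (2013). Variable selection and estimation with the seamless-$L_0$ penalty. *Statistica Sinica*, *23*, 929–962.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, *96*, 1348–1360.

Findley, D. F., Wei, C.-Z. (2002). AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. *Journal of Multivariate Analysis*, *83*, 415–450.

Garsia, A. M. (1962). Arithmetic properties of Bernoulli convolutions. *Transactions of the American Mathematical Society*, *102*, 409–432.

Hastie, T., Montanari, A., Rosset, S., Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *The Annals of Statistics*, *50*, 949–986.

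Kahn, J., Komlós, J., Szemerédi, E. (1995). On the probability that a random $\pm1$-matrix is singular. *Journal of the American Mathematical Society*, *8*, 223–240.

Masuda, H., Shimizu, Y. (2017). Moment convergence in regularized estimation under multiple and mixed-rates asymptotics. *Mathematical Methods of Statistics*, *26*, 81–110.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *The Annals of Statistics*, *50*, 2157–2178.

Radchenko, P. (2005). Reweighting the lasso. *2005 Proceedings of the American Statistical Association*.

Rosset, S., Tibshirani, R. J. (2020). From fixed-X to random-X regression: Bias-variance decompositions, covariance penalties, and prediction error estimation. *Journal of the American Statistical Association*, *115*, 138–151.

Rudelson, M., Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, *62*, 1707–1739.

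Sarkar, P., Khare, K., Srivastava, S. (2026). *Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: Applications and limitations*. arXiv:2602.21487.

Shimizu, Y. (2017). Moment convergence of regularized least-squares estimator for linear regression model. *Annals of the Institute of Statistical Mathematics*, *69*, 1141–1154.

Tao, T., Vu, V. H. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, *169*, 595–632.

Tikhomirov, K. E. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel Journal of Mathematics*, *212*, 289–314.

Valiant, L. G. (1979). Completeness classes in algebra. *Proceedings of the 11th ACM Symposium on Theory of Computing*, 249–261.

Vavasis, S. A., Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, *74*, 79–120.

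Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Annals of the Institute of Statistical Mathematics*, *63*, 431–479.
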